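\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{fullpage}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Mirror extragradient methods can stay away from every solution\\ of a semidefinite zero-sum game}
\author{Claude}
\date{Autonomous unpublished manuscript}
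\maketitle

\begin{abstract}
Mirror extragradient and extrapolation methods solve monotone variational inequalities at the rate $O(1/k)$ after averaging. We show that the averaging cannot be dropped. We construct a bilinear zero-sum game over $8\times8$ density matrices on which Nemirovski's mirror prox method and the optimistic matrix multiplicative weights update, started from the maximally mixed state, keep the duality gap of \emph{every} iterate above a positive constant. This holds for all sequences of sufficiently small step sizes, and also for the exact entropic proximal point method. With the Euclidean kernel, the construction separates the three rules for choosing subgradients in the mirror framework of Zhang and Dai. Nemirovski's rule always converges, Nesterov's rule approaches the solution set but may fail to converge, and the Bregman extragradient rule may never approach the solution set. On polytopes, in contrast, we prove that the Bregman methods converge for every strictly convex and H\"older continuous kernel.
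\end{abstract}

\section{Introduction}

The extragradient (EG) method \cite{Kor} and its single-call extrapolation (EP) variants \cite{Pop,MT} repair a basic defect of the gradient method for variational inequalities (VI): on a bilinear game, their iterates converge instead of circling around the solutions. To exploit the geometry of simplices and of sets of semidefinite matrices, one uses mirror versions such as Nemirovski's mirror prox method \cite{Nem}, Nesterov's dual extrapolation method \cite{Nes}, the operator extrapolation method \cite{KLL}, and the Bregman EG and EP methods \cite{Zha}. Zhang and Dai \cite{ZD} placed all of these in two frameworks, inside which the methods differ only in the choice of a subgradient of the mirror mapping function; see also \cite{JKM}. For monotone operators that are relatively Lipschitz in the sense of \cite{CST}, they obtained one $O(1/k)$ bound for all choices. That bound concerns averages of the iterates.

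Much work has been devoted to the iterates themselves. For the entropy on simplices, convergence was proved for matrix games in \cite{DP,WLZL,HAM} and for smooth convex-concave problems in \cite{Ora}. Results for general kernels \cite{MLZ,HAM} assume, among other things, that convergence in norm implies convergence in Bregman distance. This property is closely tied to polyhedral domains \cite{Pau}, and it fails for the matrix entropy \cite{DT}. The matrix entropy is, however, the standard kernel for semidefinite problems \cite{Nem} and for quantum zero-sum games, where the EP method is known as the optimistic matrix multiplicative weights update \cite{VVM}.

The closest negative results are about speed. The authors of \cite{Cai} showed that a large class of optimistic methods has no last-iterate rate that is uniform over matrix games; see also \cite{Laz}. There the hard game changes with the time horizon. For minimization, the authors of \cite{BP} designed a special kernel for which mirror descent does not converge, although its function values do. To our knowledge, no fixed bilinear game was known on which one of the methods above, with a standard kernel and small steps, fails to approach the solution set.

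This leads to the question whether the mirror frameworks retain the property for which extrapolation was invented, and whether the answer depends on the subgradients. We prove the following.
\begin{itemize}
\item For the matrix entropy, there is a bilinear game with three qubits per player on which the gap of every iterate of the EG, EP and proximal point methods exceeds a fixed positive constant (Theorem \ref{thMain}). Thus even the best iterate fails, and no cluster point is a solution. The step sizes may be constant, diminishing or adaptive.
\item For the Euclidean kernel, the same happens to the Bregman EG and EP methods. Nesterov's method drives the gap to zero, but its iterates need not converge (Theorem \ref{thNes}). Since Nemirovski's method converges in this case, the three choices of subgradients give three different behaviors.
\item On a polytope, the Bregman EG and EP methods converge for every strictly convex and H\"older continuous kernel, differentiable or not (Theorem \ref{thPoly}).
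\end{itemize}

The mechanism is as follows. On a curved set, the dual iterate can escape to infinity along a parabola while the Bregman distance to a solution stays almost constant. We couple two such parabolas so that the primal iterate rotates near a face of the set, with an angle proportional to $\ln k$. Extrapolation damps this motion by only $O(k^{-2})$ per step, which is summable. The averages rotate on a strictly smaller circle, and we arrange the boundary of the solution set to pass between the two circles.

Section 2 collects the tools, and Section 3 states the problem and the assumptions. In Section 4, we recall the methods and construct the games. Section 5 contains the main theorems, and Section 6 lists some remaining questions.

\section{Preliminaries}

\subsection{Notation}
Let $\Sym^n$ be the space of real symmetric $n\times n$ matrices with the trace inner product and the Frobenius norm, and let $\cD_n:=\{X\in\Sym^n:X\succeq0,\ \tr X=1\}$ be the spectraplex. We identify $S\in\Sym^2$ with a pair $(S_0,\tilde S)\in\RR\times\mathbb C$ through
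$$S=S_0I+\begin{pmatrix}\operatorname{Re}\tilde S&\operatorname{Im}\tilde S\\ \operatorname{Im}\tilde S&-\operatorname{Re}\tilde S\end{pmatrix}.$$
The eigenvalues of $S$ are $S_0\pm|\tilde S|$, and $\langle S,T\rangle=2S_0T_0+2\operatorname{Re}(\tilde S\overline{\tilde T})$. Conjugation by a rotation of the plane multiplies $\tilde S$ by a complex number of modulus one.

\subsection{Bregman distance tools}
Let $\cU$ be a compact convex set with indicator function $I_\cU$, and let $\omega=\psi+I_\cU$, where the kernel $\psi$ is continuous and strictly convex on $\cU$. The conjugate $\omega^*$ is then Lipschitz and continuously differentiable, and $u=\nabla\omega^*(y)$ if and only if $y\in\partial\omega(u)$. For such a pair, the Bregman distance is
\begin{equation}\label{Breg}
D^y(z,u):=\omega(z)-\omega(u)-\langle y,z-u\rangle=\omega(z)+\omega^*(y)-\langle y,z\rangle.
\end{equation}
It is at least $\omega(z)+\omega(u)-2\omega(\frac{z+u}2)$. Hence, by compactness,
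\begin{equation}\label{unif}
D^{y_k}(z_k,u_k)\to0\quad\Longrightarrow\quad\|z_k-u_k\|\to0.
\end{equation}

\subsection{A stability tool}
Attractors persist under small errors; see e.g.\ \cite{Ben}. We need the following form of this classical fact, which is proved in the Appendix.

\begin{lemma}\label{lemStab}
Let $\Phi$ be a smooth vector field with a continuous first integral $\cH$. Let $\cO\subset\{\cH=h_*\}$ be a periodic orbit that is asymptotically stable within this level set. For every $\rho>0$ there is $\delta>0$ with the following property. Suppose that $\dist(\xi_{k_0},\cO)\leqslant\delta$ and that, for $k_0\leqslant k<K$,
$$0<\ell_k\leqslant\delta,\qquad|\cH(\xi_k)-h_*|\leqslant\delta,\qquad\|\xi_{k+1}-\xi_k-\ell_k\Phi(\xi_k)\|\leqslant\delta\ell_k+\beta_k,$$
where $\beta_k\geqslant0$ and $\sum\beta_k\leqslant\delta$. Then $\dist(\xi_K,\cO)\leqslant\rho$.
\end{lemma}

\section{The problem formulation and assumptions}

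\subsection{The problem formulation}
Given an operator $F$ on $\cU$, the VI problem asks for a zero of the nonnegative function
$$\gap(u):=\max_{z\in\cU}\langle F(u),u-z\rangle,\qquad u\in\cU.$$
In our examples $\cU=\cD_8$ and $F=-G$, where $G:\Sym^8\to\Sym^8$ is linear and skew, that is, $\langle G(X),X\rangle=0$. Then
\begin{equation}\label{gap}
\gap(X)=\lambda_{\max}(G(X)).
\end{equation}
This VI describes the symmetric zero-sum game
\begin{equation}\label{game}
\min_{X\in\cD_8}\max_{X'\in\cD_8}\langle X,F(X')\rangle,
\end{equation}
whose saddle-point operator is $(F(X'),F(X))$. If both players use the same kernel and starting point, then both follow the VI iterates, and the duality gap of $(X,X)$ is $2\gap(X)$. One may also allow complex density matrices, with $F(X):=F(\operatorname{Re}X)$. This changes neither the iterates nor their gaps.

\subsection{Assumptions}
We work under the hypotheses of the ergodic theorems in \cite{ZD}, together with continuity.
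\begin{assumption}\label{ass}
The operator $F$ is continuous and monotone on $\cU$, and it is $\lambda$-relatively Lipschitz:
$$\langle F(v)-F(u),v-z\rangle\leqslant\lambda\big(D^y(v,u)+D^{y'}(z,v)\big)\qquad\forall\, y\in\partial\omega(u),\ y'\in\partial\omega(v),\ z\in\cU.$$
\end{assumption}

On $\cD_8$ we consider two setups, each with an initial pair $y_0\in\partial\omega(u_0)$.
\begin{itemize}
\item The \emph{entropic setup}: $\psi(X)=\tr(X\ln X)$, $u_0=I/8$ and $y_0=0$. Here $\omega^*(Y)=\ln\tr e^Y$ and $\omega^*(y_0)=\ln8$.
\item The \emph{Euclidean setup}: $\psi(X)=\frac12\|X\|^2$ and $u_0=y_0=e_8e_8^T$. Here $\nabla\omega^*$ is the projection $\Pi$ onto $\cD_8$, and $\omega^*(y_0)=\frac12$.
\end{itemize}
Both kernels are strongly convex. Hence $\nabla\omega^*$ is Lipschitz, and every skew linear operator satisfies Assumption \ref{ass}. We write $h$ for the conjugate of the same kernel on $\cD_2$, so that $h(N+cI)=h(N)+c$. Explicitly,
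\begin{equation}\label{h}
h(N)=\ln\tr e^N\qquad\text{or}\qquad h(N)=\tfrac12\tr N+\tfrac12\tr N^2-\tfrac14(\tr N)^2-\tfrac14.
\end{equation}
The second formula is valid when $\nabla h(N)\succ0$, that is, when the eigenvalues of $N$ differ by less than one.

\section{Algorithmic frameworks and the proposed games}

\subsection{The methods}
Let $u_k=\nabla\omega^*(y_k)$ and $u_{-1}=u_0$. The Bregman EG, EP and proximal point methods are, respectively,
\begin{align}
\label{EG}y_{k+1}&=y_k-\alpha_kF(\bar u_k),\qquad\bar u_k=\nabla\omega^*(y_k-\alpha_kF(u_k)),\\
\label{EP}y_{k+1}&=y_k-\alpha_kF(u_k)-\alpha_{k-1}(F(u_k)-F(u_{k-1})),\\
\label{PP}y_{k+1}&=y_k-\alpha_kF(u_{k+1}).
\end{align}
As explained in \cite{ZD}, Nesterov's method replaces $y_k$ by $\nabla\psi(u_k)$ in the formula for $\bar u_k$. Nemirovski's method makes this replacement in both formulas of \eqref{EG}, and the operator extrapolation method makes it in \eqref{EP}. In the entropic setup these replacements have no effect, because $\partial\omega(u)=\ln u+\RR I$. Thus \eqref{EG} is then the mirror prox method as well as the dual extrapolation method, and \eqref{EP} is the optimistic matrix multiplicative weights update.

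With $G=-F$, the schemes \eqref{EG}--\eqref{PP} share the form
\begin{equation}\label{common}
W_0=y_0,\qquad\bar W_k=W_k+\alpha_kG(U_k),\qquad V_k=\nabla\omega^*(\bar W_k),\qquad W_{k+1}=W_k+\alpha_kG(V_k).
\end{equation}
For \eqref{EG}, take $W_k=y_k$ and $(U_k,V_k)=(u_k,\bar u_k)$. For \eqref{EP}, take $\bar W_k=y_{k+1}$ and $(U_k,V_k)=(u_k,u_{k+1})$. For \eqref{PP}, take $W_k=y_k$ and $U_k=V_k=u_{k+1}$. In both setups $V_k=\nabla\omega^*(W_k)+O(\alpha_k)$. By Gronwall's inequality, on every bounded time interval the scheme therefore follows the flow
\begin{equation}\label{flow}
\dot Y=G(\nabla\omega^*(Y)),\qquad Y(0)=y_0,
\end{equation}
with error $O(\sup_k\alpha_k)$.

\subsection{Rescaling technique}
We split $X\in\Sym^8$ into $2\times2$ blocks $X_{ij}$, $1\leqslant i,j\leqslant4$. For $Z,P,R,Q\in\Sym^2$, put
$$[Z,P,R,Q]:=\begin{pmatrix}Z&P&0&0\\P&-R&0&0\\0&0&-Q&0\\0&0&0&0\end{pmatrix},\qquad E:=\begin{pmatrix}0&0&0&0\\0&0&0&0\\0&0&0&0\\0&0&0&I\end{pmatrix}.$$
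Let $b:=1/11$. For an angle $\gamma$ and a number $q>0$, to be chosen later, define maps on $\Sym^2$ by
$$\cA S:=\big((1+b)S_0,\ (1-b)e^{i\gamma}\tilde S\big),\qquad\cB S:=(2qS_0,\ \tilde S).$$
The map $\cB$ is self-adjoint, and $\cA^*$ is obtained by changing the sign of $\gamma$. The core of our game is the skew operator
$$G_0(X):=\big[\cB X_{33},\ \cA^*X_{22},\ \cA(X_{12}+X_{21}),\ \cB X_{11}\big].$$

We rescale the dual variable in the manner of the blow-up used in celestial mechanics \cite{McG}. Write $\xi=(P,R,Q)$ and $\zeta=(Z,\xi)$. For $t\geqslant1$, we call $(\zeta,s)$ the \emph{$t$-coordinates} of the point
$$Y=y_0+[Z,\ t^{1/3}P,\ t^{2/3}R,\ tQ]-sE,$$
and also of the vector $Y-y_0$. Let $H_t(\zeta,s):=\omega^*(Y)$. For $X=\nabla\omega^*(Y)$, the chain rule gives
\begin{equation}\label{chain}
\nabla_\zeta H_t=\big(X_{11},\ t^{1/3}(X_{12}+X_{21}),\ -t^{2/3}X_{22},\ -tX_{33}\big),\qquad\partial_sH_t=-\langle E,X\rangle.
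\end{equation}
Consequently, the vector $G_0(X)$ has the $t$-coordinates $(t^{-1}\cS\nabla_\zeta H_t,\,0)$, where
$$\cS(g_Z,g_P,g_R,g_Q):=(-\cB g_Q,\ -\cA^*g_R,\ \cA g_P,\ \cB g_Z).$$
Define $H_\infty(\zeta):=h(Z+PR^{-1}P)$ on the open set
$$\Omega:=\{\zeta:\ R\succ0,\ Q\succ0,\ \nabla h(Z+PR^{-1}P)\succ0\}.$$

\begin{lemma}\label{lemScale}
The following holds uniformly on compact subsets of $\Omega$. For large $t$ and $s$, the function $H_t$ is smooth, $\|\nabla_QH_t\|\leqslant1/t$, and $\partial_sH_t$ and its first derivatives are $O(e^{-s})$. Moreover, $H_t(\cdot,s)\to H_\infty$ in $C^2$ as $t,s\to\infty$.
\end{lemma}

\begin{proof}
Let $\varepsilon=t^{-1/3}$. By the implicit function theorem, the equation $R\Theta=P-\varepsilon^2\Theta(Z+P\Theta)$ has a solution $\Theta\in\RR^{2\times2}$ that is smooth in $(Z,P,R,\varepsilon)$ and equals $R^{-1}P$ at $\varepsilon=0$. Then
$$\begin{pmatrix}I&0\\-\varepsilon\Theta&I\end{pmatrix}\begin{pmatrix}Z&\varepsilon^{-1}P\\\varepsilon^{-1}P&-\varepsilon^{-2}R\end{pmatrix}\begin{pmatrix}I&0\\\varepsilon\Theta&I\end{pmatrix}=\begin{pmatrix}N&\varepsilon^{-1}P\\0&N'\end{pmatrix},$$
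with $N=Z+P\Theta$ and $N'=-\varepsilon^{-2}R-\Theta P$. Note that $N\to Z+PR^{-1}P$ in $C^2$.

In the entropic setup, $H_t=\ln(\tr e^N+\tr e^{N'}+\tr e^{-tQ}+2e^{-s})$. The symmetric part of $N'$ is at most $-c'\varepsilon^{-2}I$ for some $c'>0$. By Duhamel's formula, $\tr e^{N'}$, $\tr e^{-tQ}$ and their derivatives up to order two decay faster than any power of $t$. This gives all the claims.

In the Euclidean setup, the six eigenvalues of $Y$ that do not belong to $N$ tend to $-\infty$, so they receive no weight in $\Pi(Y)$. Hence $H_t$ equals the polynomial in \eqref{h} evaluated at $N$, which does not depend on $Q$ or $s$.
\end{proof}

\subsection{A rotating orbit}
Put $M:=PR^{-1}P$, $\Theta:=R^{-1}P$, $\Xi:=\nabla h(M)$ and $\cH(\xi):=h(M)$. Then
$$\nabla_P\cH=\Theta\Xi+\Xi\Theta^T,\qquad\nabla_R\cH=-\Theta\Xi\Theta^T.$$
When $Z$ is a multiple of $I$, the rescaling above leads to the following system $\xi'=\Phi(\xi)$ in the time $\ln t$:
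\begin{equation}\label{ode}
P'=-\cA^*\nabla_R\cH-\tfrac13P,\qquad R'=\cA\nabla_P\cH-\tfrac23R,\qquad Q'=\cB\Xi-Q.
\end{equation}
The function $\cH$ is invariant under $(P,R)\mapsto(\sigma P,\sigma^2R)$, and so it is a first integral of \eqref{ode}.

\begin{proposition}\label{propOrbit}
In each setup there are $\gamma\neq0$, $\nu\neq0$, $g>0$ and $h_*<\omega^*(y_0)$ such that, for every $q>g/\sqrt{1+\nu^2}$, the system \eqref{ode} has a periodic orbit $\cO\subset\{\cH=h_*\}$ with the following properties.
\begin{enumerate}
\item[(a)] The orbit is asymptotically stable within the level set, and $R$, $Q$, $\Xi$ and $\cA\nabla_P\cH$ are positive definite on it.
\item[(b)] Along $\cO$, the numbers $\tilde P$ and $\tilde\Xi$ are nonzero and rotate with angular velocity $\nu$. Moreover, $|\tilde\Xi|=g$ and $\lambda_{\min}(\cB\Xi)=q-g$.
\item[(c)] For all $\xi$ and $(P_*,R_*,Q_*)$ in $\cO$ and all $\sigma\in[0,1]$, we have
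$$\langle P_*,\nabla_P\cH(\xi)\rangle+\sigma\langle R_*,\nabla_R\cH(\xi)\rangle>0.$$
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: reduction by symmetry.} The equations for $(P,R)$ do not involve $Q$, and they commute with simultaneous rotations. Write $g_P=\nabla_P\cH$ and $g_R=\nabla_R\cH$. The rotation invariance of $\cH$ means that $\operatorname{Im}(\tilde g_P\overline{\tilde P}+\tilde g_R\overline{\tilde R})=0$. Hence $J:=\operatorname{Im}(e^{-i\gamma}\tilde R\overline{\tilde P})$ satisfies
\begin{equation}\label{J}
J'=(1-b)\operatorname{Im}\big(\tilde g_P\overline{\tilde P}-\tilde R\,\overline{\tilde g_R}\big)-J=-J.
\end{equation}
We work where the eigenvalues of $P$ and $R$ satisfy $p_1>p_2>0$ and $r_1>r_2>0$, and where $\gamma$ and $\arg\tilde R-\arg\tilde P$ are small. Put $\theta_i=p_i/r_i$ and $m_i=p_i^2/r_i$. Then $(m_1,m_2,\theta_1,\theta_2,J)$ are coordinates for $(P,R)$ modulo rotations. They obey a closed system that depends smoothly on $\gamma$.

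\emph{Step 2: a stable equilibrium for $\gamma=0$.} On the invariant set $J=0$, the matrices $P$ and $R$ can be diagonalized simultaneously, and they remain diagonal. Here $M=\operatorname{diag}(m_1,m_2)$ and $\Xi=\operatorname{diag}(a_1,a_2)$ with $a_1+a_2=1$. We have $a_1/a_2=e^{m_1-m_2}$ in the entropic setup and $a_1-a_2=m_1-m_2$ in the Euclidean setup. For $\{i,j\}=\{1,2\}$, the system reads
$$p_i'=a_i\theta_i^2+ba_j\theta_j^2-\tfrac13p_i,\qquad r_i'=2(a_i\theta_i+ba_j\theta_j)-\tfrac23r_i,$$
or equivalently
\begin{equation}\label{red}
m_i'=2ba_j\theta_i\theta_j(\theta_j-\theta_i),\qquad(\ln\theta_i)'=\frac13-\frac{a_i\theta_i^3+ba_j(2\theta_i^2\theta_j-\theta_i\theta_j^2)}{m_i}.
\end{equation}
Take $(m_1,m_2)=(2\mu,\mu)$, with $\mu=\ln\frac73$ in the entropic setup and $\mu=\frac25$ in the Euclidean setup. In both cases
$$(a_1,a_2)=\big(\tfrac7{10},\tfrac3{10}\big),\qquad a_1+ba_2=\tfrac8{11},\qquad a_2+ba_1=\tfrac4{11}.$$
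Thus $\theta_1=\theta_2=\theta:=(11\mu/12)^{1/3}$ gives an equilibrium of \eqref{red}. Its level is $h_*=\ln\frac{70}9<\ln8$ or $h_*=0.39<\frac12$, respectively.

Tangent vectors to the level set have $(dm_1,dm_2)=(w/a_1,-w/a_2)$ for some $w\in\RR$. Then $da_1=-da_2=\chi w$, where $\chi=1$ in the entropic setup and $\chi=1/(2a_1a_2)=\frac{50}{21}$ in the Euclidean setup. With $v_i=d\ln\theta_i$, the linearization of \eqref{red} is
$$w'=2ba_1a_2\theta^3(v_2-v_1),\qquad v_i'=-v_i-\frac13\,d\ln\frac{a_i+ba_j}{m_i}.$$
In particular $(v_2-v_1)'=-(v_2-v_1)+\frac13\Gamma w$, where
$$\Gamma=(1-b)\chi\Big(\frac{11}8+\frac{11}4\Big)-\frac1{a_1m_1}-\frac1{a_2m_2}=\frac{15}4\chi-\frac{85}{21\mu}.$$
In the entropic setup $\Gamma<0$ because $\mu<1$, and in the Euclidean setup $\Gamma=-\frac{25}{21}$. So the matrix that governs $(w,v_2-v_1)$ has trace $-1$ and positive determinant. The two remaining variables $v_1$ and $J$ each contribute the eigenvalue $-1$, by triangularity and \eqref{J}. Hence all eigenvalues of the reduced system on $\{\cH=h_*\}$ have negative real parts.

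\emph{Step 3: rotation for $\gamma\neq0$.} The level set is regular at this equilibrium, since $a_1\neq0$. By the implicit function theorem, the equilibrium persists on $\{\cH=h_*\}$ for small $\gamma\neq0$ and remains exponentially stable. It corresponds to a solution in which $P$ and $R$ rotate rigidly with some angular velocity $\nu$. By \eqref{J} it has $J=0$, that is, $\arg\tilde R-\arg\tilde P=\gamma$. Therefore
$$\nu=\frac{\operatorname{Im}(\tilde R'\overline{\tilde R})}{|\tilde R|^2}=\frac{(1-b)\operatorname{Im}(\tilde g_P\overline{\tilde P})}{|\tilde P||\tilde R|}=\frac{1-b}{2|\tilde P||\tilde R|}\cdot\frac{\partial\cH}{\partial\arg\tilde P}.$$
When only $\arg\tilde P$ varies, $\det M$ is constant and
$$\tr M=\langle P^2,R^{-1}\rangle=\mathrm{const}-\frac{4P_0|\tilde P||\tilde R|}{\det R}\cos(\arg\tilde R-\arg\tilde P).$$
Since $\sin\gamma\neq0$, the eigenvalues $\lambda_1>\lambda_2$ of $M$ have derivatives $\iota\lambda_1$ and $-\iota\lambda_2$ for some $\iota\neq0$. The derivative of $\cH$ is then $\iota(a_1\lambda_1-a_2\lambda_2)\neq0$, where $a_1>a_2>0$ are the eigenvalues of $\Xi$. Thus $\nu\neq0$.

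\emph{Step 4: the variable $Q$.} Along this solution $\Xi=(\frac12,ge^{i\phi})$, where $\phi'=\nu$ and $g$ is close to $\frac15$. Hence $\cB\Xi=(q,ge^{i\phi})$, and the last equation of \eqref{ode} has the periodic solution
$$Q=\Big(q,\ \frac{ge^{i\phi}}{1+i\nu}\Big)\succ0.$$
In the rotating frame, $Q$ adds the eigenvalues $-1$ and $-1\pm i\nu$ to the linearization. So the resulting orbit $\cO$ is asymptotically stable within the level set, and (b) holds.

Finally, on the circle of equilibria for $\gamma=0$ we have $\Theta=\theta I$ and $\theta P=\theta^2R=M$. There $\cA\nabla_P\cH=\frac23R\succ0$, and the expression in (c) equals $(2-\sigma)\langle M_*,\Xi\rangle>0$ with $M_*=P_*R_*^{-1}P_*$. These strict inequalities persist for small $\gamma$.
\end{proof}

\subsection{The proposed games}
It remains to carry the initial point to the orbit. Fix $\xi_*=(P_*,R_*,Q_*)\in\cO$ and put $c:=\omega^*(y_0)-h_*>0$. For a large number $t_*$, let
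$$B:=[0,\ t_*^{1/3}P_*,\ t_*^{2/3}R_*,\ t_*Q_*]+c_*(I-E),\qquad\varphi(\tau):=\max_{X\in\cD_8,\ \langle E,X\rangle=0}\{\tau\langle B,X\rangle-\psi(X)\},$$
where $c_*$ is determined by $\varphi(1)=\omega^*(y_0)$. We have $\varphi(1)=c_*+\lim_{s\to\infty}H_{t_*}((0,\xi_*),s)$, so Lemma \ref{lemScale} gives $c_*\to c$ as $t_*\to\infty$. Hence the $t$-coordinates $(B_t,0)$ of the vector $B$ satisfy
\begin{equation}\label{Bt}
B_t=(cI,\ \sigma P_*,\ \sigma^2R_*,\ \sigma^3Q_*)+o(1),\qquad\sigma=(t_*/t)^{1/3},
\end{equation}
uniformly in $t\geqslant t_*$. For a large number $\Lambda$, our game is given by the skew operator
\begin{equation}\label{G}
G:=G_0+\Lambda G_1,\qquad G_1(X):=\langle E,X\rangle B-\langle B,X\rangle E.
\end{equation}
Every value of $G$ has $t$-coordinates, and hence so do all points $W_k$ and $\bar W_k$.

\begin{lemma}\label{lemLaunch}
The solution of $\dot Y=G_1(\nabla\omega^*(Y))$, $Y(0)=y_0$, has the form $Y=y_0+\tau B-sE$, where $\tau\to1$ and $s\to\infty$ as time tends to infinity.
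\end{lemma}

\begin{proof}
With $X=\nabla\omega^*(Y)$ we have $\dot\tau=\langle E,X\rangle\geqslant0$ and $\dot s=\langle B,X\rangle$. Since $G_1$ is skew, $\omega^*(Y)$ is constant. Thus $\varphi(\tau)\leqslant\omega^*(Y)=\varphi(1)$. The function $\varphi$ is convex, and $\varphi(0)$ equals $\ln6$ or $-\frac1{12}$, which is less than $\varphi(1)$. So $\tau$ increases to a limit $\tau_\infty\leqslant1$. As $\dot\tau$ is Lipschitz in time, $\langle E,X\rangle\to0$.

Since $\omega^*(Y)$ is constant, $\lambda_{\max}(Y)$ is bounded above, and so $s$ is bounded below. Let $X_\infty$ be a cluster point of $X$. Passing to the limit in $\varphi(1)=\langle Y,X\rangle-\psi(X)$, we get
$$\varphi(1)\leqslant\tau_\infty\langle B,X_\infty\rangle-\psi(X_\infty)\leqslant\varphi(\tau_\infty).$$
Hence $\tau_\infty=1$ and $\langle B,X_\infty\rangle\geqslant\varphi(1)-\varphi(0)>0$. Therefore $s\to\infty$.
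\end{proof}

\section{Convergence analysis}

\subsection{Analysis of the Bregman methods on the spectraplex}
We first show that the discrete schemes follow the orbit forever. Let
$$\cN(\rho):=\{(Z,\xi):\ \|Z-cI\|\leqslant\rho,\ \dist(\xi,\cO)\leqslant\rho\}.$$

\begin{lemma}\label{lemTrack}
Let $q>g/\sqrt{1+\nu^2}$ and let $\rho>0$ be small. For all sufficiently large $t_*$ and $s_*$, there are $\Lambda,T_*,\bar\alpha>0$ with the following property. Run one of the schemes \eqref{EG}--\eqref{PP} for the operator \eqref{G}, with any steps $\alpha_k\in(0,\bar\alpha]$. Let $k_0$ be the first index, if there is one, with $\sum_{j<k_0}\alpha_j\geqslant T_*$, and put $t_k:=t_*+\sum_{k_0\leqslant j<k}\alpha_j$. Then for all $k\geqslant k_0$, the $t_k$-coordinates $(\zeta_k,s_k)$ of $W_k$ satisfy
\begin{equation}\label{ind}
\zeta_k\in\cN(\rho),\qquad s_k\geqslant s_*+\tfrac c2\Lambda(t_k-t_*),
\end{equation}
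and the $t_k$-coordinates $(\zeta,s)$ of $\bar W_k$ satisfy
\begin{equation}\label{near}
\|\zeta-\zeta_k\|\leqslant\rho,\qquad|s-s_k|\leqslant1.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $Y$ has $t$-coordinates $(\zeta,s)$ and $X=\nabla\omega^*(Y)$. Then $\langle B,X\rangle=\langle B_t,\nabla_\zeta H_t\rangle$. Also, $\nabla H_\infty(cI,\xi)=(\Xi,\nabla_P\cH,\nabla_R\cH,0)$ and $\tr\Xi=1$. By \eqref{Bt}, Lemma \ref{lemScale} and Proposition \ref{propOrbit}(c), for small $\rho$ we therefore have $\cN(2\rho)\subset\Omega$ and
\begin{equation}\label{pos}
\langle B,X\rangle\geqslant\tfrac34c\qquad\text{if }\zeta\in\cN(2\rho),\ t\geqslant t_*,\ s\geqslant s_*-1,
\end{equation}
provided that $t_*$ and $s_*$ are large.

Below, $o(1)$ denotes a quantity that becomes arbitrarily small, uniformly in $k$ and in the steps, when we take first $t_*$ and $s_*$ large, then $\Lambda$ large, and finally $\bar\alpha$ small. Constants $C$ may depend on $t_*,s_*,\Lambda$, while constants $C_0$ may not. Neither depends on $k$ or on the steps.

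\emph{Step 1: the initial phase.} By Lemma \ref{lemLaunch}, choose $T$ with $|\tau(T)-1|\leqslant1/s_*$ and $s(T)\geqslant s_*+1$, and set $T_*=T/\Lambda$. In the time $\Lambda\sum\alpha_j$, the scheme follows the flow of $G_1+G_0/\Lambda$. On $[0,T+1]$ this flow tends to that of $G_1$ as $\Lambda\to\infty$. Together with \eqref{Bt} and Lemma \ref{lemScale}, this gives
\begin{equation}\label{start}
\zeta_{k_0}=(cI,\xi_*)+o(1),\qquad s_{k_0}\geqslant s_*,\qquad\omega^*(W_{k_0})=c+h_*+o(1).
\end{equation}
Now assume \eqref{ind} for $k_0\leqslant k<K$. We prove \eqref{near} for these $k$, and \eqref{ind} for $K$.

\emph{Step 2: the size of one step.} Let $Y$ satisfy \eqref{near} and let $X=\nabla\omega^*(Y)$. The $t_k$-coordinates of $G(X)$ are
\begin{equation}\label{coordG}
\Big(t_k^{-1}\cS\nabla_\zeta H_{t_k}+\Lambda\langle E,X\rangle B_{t_k},\ \ \Lambda\langle B,X\rangle\Big).
\end{equation}
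By Lemma \ref{lemScale} and \eqref{ind}, $\langle E,X\rangle\leqslant C_0e^{-s_k}\leqslant Ct_k^{-2}$. So the two components of \eqref{coordG} are bounded by $C/t_k$ and $C$. Put $\ell_k:=\alpha_k/t_k$. Then $W_k+\alpha_kG(X)$ lies in the convex set
$$\cR_k:=\{\|\zeta-\zeta_k\|\leqslant2C\ell_k,\ \ |s-s_k|\leqslant2C\alpha_k\},$$
all of whose points satisfy \eqref{near} when $\bar\alpha$ is small.

We claim that $\bar W_k\in\cR_k$. For \eqref{EG}, take $Y=W_k$. For \eqref{EP}, we have $U_k=V_{k-1}$. We apply the bound of the previous step, noting that the $t$-coordinates of a fixed vector do not grow with $t$ and that $t_k\leqslant2t_{k-1}$. At $k=k_0$ it suffices to enlarge $C$, because $G$ is bounded on $\cD_8$. For \eqref{PP}, the point $\bar W_k$ is the fixed point of the contraction $Y\mapsto W_k+\alpha_kG(\nabla\omega^*(Y))$, which maps $\cR_k$ into itself. This proves \eqref{near}, and it follows that $W_{k+1}\in\cR_k$ as well.

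\emph{Step 3: the variables $s$ and $Z$.} By \eqref{pos} and \eqref{coordG}, $s_{k+1}\geqslant s_k+\frac c2\Lambda\alpha_k$. This proves the second part of \eqref{ind} for $K$. When $\Lambda\bar\alpha\leqslant1$, it also gives
\begin{equation}\label{imp}
\sum_{k_0\leqslant k<K}\Lambda\alpha_k\langle E,V_k\rangle\leqslant C_0e^{-s_*}=o(1).
\end{equation}
The $Z$-component of $\cS\nabla_\zeta H_{t_k}$ has norm at most $C_0/t_k$, and $\sum\alpha_kt_k^{-2}\leqslant2/t_*$. Hence $Z_k=cI+o(1)$ for all $k_0\leqslant k\leqslant K$.

\emph{Step 4: the first integral.} Since $\langle V_k,G(V_k)\rangle=0$, the mean value theorem gives a point $W'\in\cR_k$ with
\begin{equation}\label{energy}
\omega^*(W_{k+1})-\omega^*(W_k)=\langle\nabla\omega^*(W')-V_k,\ W_{k+1}-W_k\rangle.
\end{equation}
Recall that $V_k=\nabla\omega^*(\bar W_k)$. On $\cR_k$ the Hessian of $H_{t_k}$ is bounded, and its entries involving $s$ are $O(e^{-s_k})$. So the absolute value of \eqref{energy} is at most $C(\ell_k^2+\alpha_k^2e^{-s_k})\leqslant C\alpha_k^2t_k^{-2}$. The sum of these bounds is at most $C\bar\alpha$. By \eqref{start}, Lemma \ref{lemScale} and Step 3, we get $\cH(\xi_k)=h_*+o(1)$ for $k_0\leqslant k<K$.

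\emph{Step 5: the variable $\xi$.} At the point $\bar W_k$ we have $\nabla_\zeta H_{t_k}=\nabla H_\infty(cI,\xi_k)+o(1)$. Passing from $t_k$-coordinates to $t_{k+1}$-coordinates multiplies $P$, $R$ and $Q$ by $(1+\ell_k)^{-1/3}$, $(1+\ell_k)^{-2/3}$ and $(1+\ell_k)^{-1}$, respectively. Thus \eqref{coordG} yields
\begin{equation}\label{pseudo}
\|\xi_{k+1}-\xi_k-\ell_k\Phi(\xi_k)\|\leqslant o(1)\ell_k+C_0\Lambda\alpha_k\langle E,V_k\rangle.
\end{equation}
By \eqref{start}, \eqref{imp} and Step 4, Lemma \ref{lemStab} applies and gives $\dist(\xi_K,\cO)\leqslant\rho$. This closes the induction.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thMain}
In each of the entropic and Euclidean setups, there are a skew linear operator $F$ on $\Sym^8$ and constants $\kappa,\bar\alpha>0$ such that, for every sequence of steps $\alpha_k\in(0,\bar\alpha]$, each of the methods \eqref{EG}, \eqref{EP} and \eqref{PP} satisfies
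$$\gap(u_k)\geqslant\kappa\qquad\text{for all }k\geqslant0.$$
For \eqref{EG}, we also have $\gap(\bar u_k)\geqslant\kappa$. In the entropic setup, the conclusion applies in particular to the mirror prox method, the dual extrapolation method and the optimistic matrix multiplicative weights update for the game \eqref{game}.
\end{theorem}

\begin{proof}
Since $\nu\neq0$, we can choose $q$ with $g/\sqrt{1+\nu^2}<q<g$. Take $F=-G$ from Lemma \ref{lemTrack}, with $\rho$ small and $t_*,s_*$ large. Let $k\geqslant k_0$, and let $X$ be either $\nabla\omega^*(W_k)$ or $V_k$. By \eqref{chain}, Lemma \ref{lemScale} and Proposition \ref{propOrbit}(b),
$$\lambda_{\min}(\cB X_{11})\leqslant-\tfrac12(g-q).$$
The third diagonal block of $G(X)$ is $-\cB X_{11}+\Lambda\langle E,X\rangle B_{33}$. By \eqref{ind}, its second term tends to zero as $t_k\to\infty$, uniformly in the steps. In view of \eqref{gap}, there is a time $T_1$, independent of the steps, such that
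\begin{equation}\label{late}
\gap(X)\geqslant\tfrac14(g-q)\qquad\text{whenever }\sum_{j<k}\alpha_j\geqslant T_1.
\end{equation}

It remains to treat the earlier iterates. Letting a constant step tend to zero, we see that the bound \eqref{late} also holds along the flow \eqref{flow} after time $T_1$. Suppose that $X=\nabla\omega^*(Y)$ had zero gap at some earlier time of the flow. Then $G(X)$ would be normal to $\cD_8$ at $X$, so that $\nabla\omega^*(Y+\sigma G(X))=X$ for all $\sigma\geqslant0$. By uniqueness, the flow would follow this ray and keep zero gap, which is a contradiction. Hence the gap along the flow has a positive minimum on $[0,T_1]$. After decreasing $\bar\alpha$, the gaps of the iterates on this interval are at least half of that minimum.
\end{proof}

\begin{remark}
The theorem can be made to cover all steps $\alpha_k\leqslant1/L$, where $L$ is the Lipschitz constant of $F$. Add to $F$ a large skew operator acting only on the blocks $X_{13}$ and $X_{31}$. These blocks vanish at all iterates, so the iterates and their gaps are unchanged, while $L\geqslant1/\bar\alpha$.
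\end{remark}

\begin{remark}
For a small constant step, the average of all points $V_k$ has gap $O(1/k)$ for \eqref{EG} and \eqref{EP}, by \cite[Theorems 1 and 3]{ZD}. Short windows do not suffice. Indeed, $\|\zeta_{k+1}-\zeta_k\|=O(1/k)$, so for small $\sigma>0$ and large $k$ the block $X_{11}$ varies little over the indices in $[(1-\sigma)k,k]$. By the proof of \eqref{late}, all convex combinations of these iterates still have gaps bounded away from zero.
\end{remark}

\subsection{Analysis of the dual extrapolation method}
For the Euclidean kernel, the choice of subgradients matters. Nemirovski's method is then the original EG method, which converges for every monotone $L$-Lipschitz operator and every constant step $\alpha<1/L$ \cite{Kor}. Nesterov's method reads
\begin{equation}\label{DE}
u_k=\Pi(y_k),\qquad\bar u_k=\Pi(u_k-\alpha F(u_k)),\qquad y_{k+1}=y_k-\alpha F(\bar u_k).
\end{equation}
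Its behavior lies strictly between those of Nemirovski's method and the Bregman EG method. Part (a) below is standard and is included for comparison.

\begin{theorem}\label{thNes}
Consider \eqref{DE} in the Euclidean setup.
\begin{enumerate}
\item[(a)] If $F$ is monotone and $L$-Lipschitz and $0<\alpha<1/L$, then $\gap(u_k)\to0$.
\item[(b)] There is a skew linear operator $F$ such that, for every sufficiently small $\alpha>0$, the sequence $\{u_k\}$ does not converge.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $z$ be a solution. By \eqref{Breg} and strong convexity,
$$D^{y_k}(z,u_k)-D^{y_{k+1}}(z,u_{k+1})\geqslant\alpha\langle F(\bar u_k),u_{k+1}-z\rangle+\tfrac12\|u_{k+1}-u_k\|^2.$$
We have $\langle F(\bar u_k),\bar u_k-z\rangle\geqslant0$ and $\langle u_k-\alpha F(u_k)-\bar u_k,u_{k+1}-\bar u_k\rangle\leqslant0$. With the Lipschitz continuity, these show that the right-hand side is at least $\frac{1-\alpha L}2\|\bar u_k-u_k\|^2$. Hence $\bar u_k-u_k\to0$, and every cluster point of $\{u_k\}$ is a solution.

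(b) Use the operator \eqref{G} with $q>g$, so that $\cB\Xi\succ0$ on $\cO$. Put $W_k=y_k$, $U=u_k$ and $V=V_k=\bar u_k$. We check that the proof of \eqref{ind} remains valid. Step 1 is unchanged, since $V=U+O(\alpha)$.

Assume \eqref{ind} at the index $k$, and let $\varepsilon=t_k^{-1/3}$. By the proof of Lemma \ref{lemScale}, $U$ is supported in the leading $4\times4$ block and has rank two. Its positive eigenvalues are bounded away from zero, and its range is the graph of a matrix of size $O(\varepsilon)$. By \eqref{chain}, \eqref{pos} and Proposition \ref{propOrbit}, for some $c'>0$ the nonzero blocks of $G(U)$ satisfy
$$G(U)_{12}=O(\varepsilon^2),\qquad-C_0\varepsilon I\preceq G(U)_{22}\preceq-c'\varepsilon I,\qquad G(U)_{33},\ G(U)_{44}\preceq-c'I.$$
Rotate the first four coordinates by $O(\varepsilon)$ so that only the block $(1,1)$ of $U$ is nonzero. The blocks $(1,1)$ and $(1,2)$ of $G(U)$ become $O(\varepsilon^3)$ and $O(\varepsilon^2)$, and its block $(2,2)$ stays below $-\frac{c'}2\varepsilon I$. A further rotation by $O(\alpha\varepsilon^2)$ makes $U+\alpha G(U)$ block diagonal and changes its diagonal blocks by $O(\alpha^2\varepsilon^4)$. The leading block then has trace $1+O(\alpha\varepsilon^3)$, and the other six eigenvalues are below $-\frac{c'}3\alpha\varepsilon$. So the projection shifts the leading block by $O(\alpha\varepsilon^3)I$ and sets the other blocks to zero.

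In the original basis, the blocks $(1,1)$, $(1,2)$ and $(2,2)$ of $V-U$ are therefore $O(\alpha\varepsilon^3)$, $O(\alpha\varepsilon^2)$ and $O(\alpha\varepsilon^3)$, and $V$ is supported in the leading $4\times4$ block. Thus replacing $U$ by $V$ changes the right-hand sides of \eqref{chain} by only $O(\alpha\varepsilon)$. It follows that $W_{k+1}\in\cR_k$ and that Steps 3 and 5 still hold. In Step 4, the quantity \eqref{energy} acquires an additional term of size at most $C\alpha\varepsilon\ell_k=C\alpha^2t_k^{-4/3}$, whose sum is again at most $C\alpha$. Hence \eqref{ind} and \eqref{pseudo} hold for all $k\geqslant k_0$.

For small $\rho$, the derivative of $\arg\tilde P$ along $\Phi$ is close to $\nu\neq0$ on the $\rho$-neighborhood of $\cO$. Since $\sum\ell_k=\infty$, the estimates \eqref{imp} and \eqref{pseudo} show that $\xi_k$ winds around $\cO$ infinitely often. The block $(u_k)_{11}$ stays close to $\Xi(\xi_k)$, so it winds around a circle of radius $g$ and has no limit.
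\end{proof}

\subsection{Convergence analysis on polytopes}
Finally, we show that such examples need a domain that is not polyhedral. The next lemma restates the estimates behind the ergodic theorems of \cite{ZD}; a proof is given in the Appendix.

\begin{lemma}\label{lemDesc}
Let Assumption \ref{ass} hold. Run \eqref{EG} with a constant step $\alpha<1/\lambda$, or \eqref{EP} with a constant step $\alpha<1/(2\lambda)$. Then $\|u_{k+1}-u_k\|+\|V_k-u_k\|\to0$, and there are functions $\cL_k$ on $\cU$ such that
\begin{equation}\label{desc}
\cL_{k+1}(z)\leqslant\cL_k(z)-\alpha\langle F(V_k),V_k-z\rangle,\qquad\sup_{z\in\cU}|\cL_k(z)-D^{y_k}(z,u_k)|\to0.
\end{equation}
\end{lemma}

For the entropy on simplices, convergence was obtained in \cite{Ora} by a boundary argument showing that cluster points satisfy the inactive optimality conditions. We follow the same plan, with vertices in place of coordinates.

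\begin{theorem}\label{thPoly}
In the setting of Lemma \ref{lemDesc}, suppose that $\cU$ is a polytope and that $\psi$ is H\"older continuous on $\cU$. Then $\{u_k\}$ converges to a solution.
\end{theorem}

\begin{proof}
Let $\vartheta\in(0,1)$ be a H\"older exponent. Write a point $v\in\cU$ as a convex combination $\sum_p\pi_pp$ of the vertices, and let $y\in\partial\omega(v)$. The point $v+\pi_p(v-p)$ belongs to $\cU$, so $\pi_p\langle y,v-p\rangle\leqslant C\pi_p^\vartheta$. Therefore
\begin{equation}\label{weight}
\pi_p\leqslant C\,D^y(p,v)^{-1/(1-\vartheta)}.
\end{equation}
Let $u_{k_j}\to z$. For $u\in\cU$ near $z$ we have $2u-z\in\cU$, and so $\langle y,u-z\rangle\leqslant\omega(2u-z)-\omega(u)$ for all $y\in\partial\omega(u)$. Hence $\cL_{k_j}(z)\to0$.

Suppose that $z$ is not a solution. Then the set $\mathcal P$ of vertices $p$ with $\langle F(z),z-p\rangle>0$ is nonempty. Choose $r,\eta>0$ such that $\langle F(v),v-p\rangle\geqslant\eta$ whenever $\|v-z\|\leqslant2r$ and $p\in\mathcal P$. As long as $\|V_k-z\|\leqslant2r$, each such $\cL_k(p)$ drops by at least $\alpha\eta$ per step. Since $\cL_k\geqslant-1$ for large $k$, for large $j$ there is a first index $l_j>k_j$ with $\|u_{l_j}-z\|>r$. The increments tend to zero, so there are $N_j\to\infty$ with $\|V_k-z\|\leqslant2r$ for $k_j\leqslant k<l_j+N_j$. Thus
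$$\cL_k(p)\geqslant\alpha\eta(l_j+N_j-k)-1,\qquad k_j\leqslant k<l_j,\quad p\in\mathcal P.$$
The difference $\bar W_k-y_k$ is bounded, so by \eqref{Breg} the distance $D^{\bar W_k}(p,V_k)$ differs from $\cL_k(p)$ by a bounded amount. By monotonicity, and with $\pi_p$ denoting the weights of $V_k$,
$$\langle F(V_k),z-V_k\rangle\leqslant\langle F(z),z-V_k\rangle\leqslant C\sum_{p\in\mathcal P}\pi_p.$$
Now \eqref{desc} and \eqref{weight} give
$$\cL_{l_j}(z)\leqslant\cL_{k_j}(z)+C\sum_{i>N_j}i^{-1/(1-\vartheta)}\longrightarrow0.$$
By \eqref{unif}, this contradicts $\|u_{l_j}-z\|>r$. So $z$ is a solution. Then $\cL_k(z)$ is nonincreasing by \eqref{desc}, hence tends to zero, and \eqref{unif} gives $u_k\to z$.
\end{proof}

\section{Conclusion}
We have shown that the ergodic theory of the mirror frameworks has no general counterpart for the iterates. On density matrices, a single bilinear game keeps all iterates of the entropic mirror prox method away from the solutions. With the Euclidean kernel, the outcome depends on the choice of subgradients, although the ergodic bounds do not. On polytopes, the Bregman methods converge.

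Our games are degenerate: they have many equilibria, and the constants $\kappa$ and $\bar\alpha$ are not explicit. We do not know whether the entropic iterates always converge when the equilibrium is unique, nor the smallest matrix size for which they can fail. It would also be interesting to characterize the convex sets on which the conclusion of Theorem \ref{thPoly} holds.

\section*{Appendix}
\noindent{\bf Proof of Lemma \ref{lemStab}.} We may assume that $\Phi$ is defined near the closed $\rho$-neighborhood of $\cO$. By asymptotic stability, there are $\rho'\in(0,\rho)$ and $T>0$ such that every solution starting in the level set within distance $\rho'$ of $\cO$ stays within $\rho/3$ of $\cO$, and is within $\rho'/3$ after time $T$. Now consider all starting points within distance $\rho'$ that satisfy $|\cH-h_*|\leqslant\delta$. By compactness and continuous dependence, for small $\delta$ their solutions obey the same statements on $[0,T+1]$, with $\rho/2$ and $\rho'/2$.

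Cut the indices into consecutive groups on which $\sum\ell_k\in[T,T+1]$, the last group being possibly shorter. On each group, the discrete Gronwall inequality shows that $\xi_k$ stays within $O(\delta)$ of the solution through the first point of the group. By induction, each complete group ends within $\rho'$ of $\cO$, and all points are within $\rho$. \qed

\bigskip
\noindent{\bf Proof of Lemma \ref{lemDesc}.} Write $D_k(z)=D^{y_k}(z,u_k)$. From \eqref{Breg} we get the three-point identity
$$D_k(z)-D_{k+1}(z)-D_k(u_{k+1})=\langle y_k-y_{k+1},u_{k+1}-z\rangle.$$
For \eqref{EG}, let $\cL_k=D_k$ and $d_k=D_k(\bar u_k)+D^{\bar W_k}(u_{k+1},\bar u_k)$. The same identity for the pair $(y_k,\bar W_k)$ gives $D_k(u_{k+1})-d_k=\alpha\langle F(u_k),\bar u_k-u_{k+1}\rangle$. Adding the two identities and using Assumption \ref{ass}, we obtain the inequality in \eqref{desc} with the additional term $-(1-\alpha\lambda)d_k$ on the right.

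For \eqref{EP}, let $d_k=D_k(u_{k+1})$, $d_{-1}=0$, and
$$\cL_k(z)=D_k(z)-\alpha\langle F(u_k)-F(u_{k-1}),u_k-z\rangle+\alpha\lambda d_{k-1}.$$
The three-point identity and the bound $\langle F(u_k)-F(u_{k-1}),u_k-u_{k+1}\rangle\leqslant\lambda(d_{k-1}+d_k)$ give the inequality in \eqref{desc} with the additional term $-(1-2\alpha\lambda)d_k$.

In both cases $\cL_k$ is bounded below, uniformly in $k$. A solution exists because $F$ is continuous and $\cU$ is compact. Taking it as $z$ shows that $\sum d_k<\infty$. The remaining claims follow from \eqref{unif} and the uniform continuity of $F$. \qed

\end{document}
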